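# Adam Needs Fewer Samples than SGD: Sharp Recovery Thresholds on the Minimizer Manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

Under label noise, Adam is known to reduce the sharpness measure $\mathrm{tr}(\mathrm{Diag}(H)^{1/2})$, and in experiments on diagonal linear networks it recovers sparse vectors from less data than SGD. This measure has a local minimum at every basic solution, so it yields no recovery guarantee. In this paper, we prove the advantage for unmodified Adam, followed from its first step in the small learning rate limit with $1-\beta_2=\Theta(\eta^2)$ and a large initialization. We show that Adam performs iteratively reweighted $\ell_1$ minimization, with a smoothing schedule supplied by its fading memory of the initialization. For a $\kappa$-sparse vector in dimension $d$ and Gaussian data, SGD needs $2\kappa\log(d/\kappa)$ samples, whereas $2\rho_\pi\kappa\log(d/\kappa)$ suffice for Adam. The constant $\rho_\pi\le1$ is explicit, is sharp on the natural time scale, and is about $0.214$ for Gaussian amplitudes. For $\pm1$ data, there are ground truths that Adam recovers from $O(\kappa)$ samples while SGD needs $\Omega(\kappa^2/\log\kappa)$. The same results hold for AdamE with every exponent in $(0,1)$.

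## 1 Introduction

An overparameterized model can fit its training set in many ways, and the optimizer decides which fit is returned. The purpose of identifying an optimizer's implicit bias is to answer a statistical question: *how much data does this optimizer need?*

For SGD with label noise, this program has been completed in one model. SGD reduces $\mathrm{tr}(H)$ along the manifold of minimizers (Blanc et al., 2020; Damian et al., 2021; Li et al., 2022). On a diagonal linear network this amounts to $\ell_1$ minimization, so SGD recovers a $\kappa$-sparse vector from $O(\kappa\log d)$ samples (Li et al., 2022).

For Adam, only the first half is known. Li, Wen and Lyu (2025) showed that the fixed points of its slow dynamics are stationary for $\mathrm{tr}(\mathrm{Diag}(H)^{1/2})$, which on a diagonal network is an $\ell_{1/2}$ penalty. In their experiments Adam needed less data than SGD, and so did their variant AdamE-$\lambda$, even for very small $\lambda>0$. However, every basic solution of the linear system is a strict local minimizer of the $\ell_{1/2}$ penalty (Ge et al., 2011). Stationarity therefore says nothing about recovery, and the whole trajectory has to be understood.

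**Our Contributions.** We carry out this global analysis.

1. In Section 4, we show that Adam, with momentum and bias correction, reduces to an explicit reweighted $\ell_1$ procedure. We also give a condition under which it converges to the ground truth. No randomness of the data is needed here.
2. In Section 5.1, we separate Adam from SGD on the $\pm1$ data of Li et al. (2025). Adam's sample complexity is never worse by more than a constant factor, and it can be almost quadratically better.
3. In Section 5.2, we compute the thresholds for Gaussian data, including the leading constant. The threshold is the same for every exponent $\lambda\in(0,1)$ and jumps to the $\ell_1$ threshold at $\lambda=0$.

## 2 Related Work

**Implicit Bias of SGD on Diagonal Networks.** Woodworth et al. (2020) described gradient flow on this model through an entropic potential. Sparse recovery by label noise was studied by HaoChen et al. (2021), Li et al. (2022) and Pillaud-Vivien et al. (2022). We borrow the entropic viewpoint from these works. In our case the entropy carries weights that move with the preconditioner.

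**Implicit Bias of Adam.** The closest work is Li et al. (2025). Zhang et al. (2026) extend its slow SDE to scalings of $1-\beta_2$ between $\eta^2$ and $\eta$. These results identify the dynamics and the regularizer, whereas ours bound the sample complexity. Vasudeva et al. (2025) compare the features learned by Adam and gradient descent using population gradients, and Jacobs et al. (2026) analyze steepest descent flows on deep diagonal networks.

**Sparse Recovery beyond $\ell_1$.** The threshold $2\kappa\log(d/\kappa)$ of $\ell_1$ minimization is classical (Donoho and Tanner, 2009). Reweighted $\ell_1$ minimization is due to Candès et al. (2008), and Chartrand and Yin (2008) advocated a decreasing smoothing parameter. Khajehnejad et al. (2011) proved that two reweighting steps strictly improve the $\ell_1$ threshold for some amplitude laws. It is also known that purpose-built decoders benefit from unequal amplitudes. Our $\kappa_{\rm eff}$ is a noiseless analogue of the interference ratio of Fletcher et al. (2011), whose decoder is told the ranking of the amplitudes. Takeuchi (2024) finds a threshold in the sublinear regime for message passing with a known prior. What is new here is that Adam obtains such gains with no explicit penalty, schedule or prior.

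## 3 Preliminaries

**Notations.** Products, quotients, powers and logarithms of vectors are taken coordinatewise. We write $\|\cdot\|$ for the Euclidean or operator norm, and $u_\pm=\max(\pm u,0)$.

**Setting (Diagonal Net with Label Noise).** The ground truth $w^*\in\mathbb R^d$ has support $S$ of size $\kappa\ge1$. The data matrix is $Z\in\mathbb R^{n\times d}$, and $A=[Z,-Z]$ has rows $a_i$.

**Assumption 3.1.** The entries of $Z$ are nonzero, and every column has norm $\sqrt n$.

The labels are $y=\alpha Zw^*$ for a scale $\alpha>0$. The parameter $\theta\in\mathbb R^{2d}$ starts at $\theta_0=\mathbf 1$. We put $x_k=\theta_k^2$ and estimate $w^*$ by
$$\hat w_{k,j}=(x_{k,j}-x_{k,d+j})/\alpha .$$
By homogeneity, a small $\alpha$ is equivalent to unscaled labels and the large initialization $\alpha^{-1/2}\mathbf 1$, with rescaled hyperparameters. Flipping the sign of a column of $Z$ only exchanges two coordinates of $\theta$. We may therefore assume $w_j^*>0$ on $S$, and we write $x^*=(w^*,0)\in\mathbb R^{2d}$.

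At step $k$ we draw $i_k\in[n]$ and $\xi_k\in\{\pm\sigma\}$ uniformly and independently. Then $g_k$ is the gradient of $\frac12(\langle a_{i_k},\theta^2\rangle-y_{i_k}-\xi_k)^2$ at $\theta_k$.

**SGD, Adam and AdamE.** Starting from $m_0=v_0=0$, let
$$m_{k+1}=\beta_1m_k+(1-\beta_1)g_k,\qquad v_{k+1}=\beta_2v_k+(1-\beta_2)g_k^2,$$
$$\theta_{k+1}=\theta_k-\eta\,(2\sigma)^{2\lambda-1}\,\frac{m_{k+1}/(1-\beta_1^{k+1})}{\big(v_{k+1}/(1-\beta_2^{k+1})\big)^{\lambda}+\epsilon}.\tag{1}$$
For $\lambda=\frac12$ this is exactly Adam (Kingma and Ba, 2015). For $\lambda=0$ it is SGD, with momentum if $\beta_1>0$. In general it is AdamE-$\lambda$, and the power of $2\sigma$ only normalizes the learning rate.

**Assumption 3.2.** The constants $\beta_1\in[0,1)$, $\sigma>0$ and $c>0$ are fixed, $1-\beta_2=c\eta^2$, and $0\le\epsilon\le\eta$.

This is the *2-scheme* of Li et al. (2025). Both assumptions hold throughout. In the slow time $t=k\eta^2$, Adam's memory has length $1/c$. For $s\in\mathbb R$ put
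$$t(\alpha,s)=c^{-1}\log(1+e^s/\alpha).$$
The memory of the initialization fades to the size of the signal after about $\log(1/\alpha)$ memory lengths, and $t(\alpha,s)$ comes $s$ memory lengths later.

**Definition 3.1 (Recovery).** Given $Z$, the optimizer *recovers $w^*$ with delay $s$* if, for all sufficiently small $\alpha$ and every $t\ge t(\alpha,s)$,
$$\lim_{\eta\to0}\mathbb P\big(\|\hat w_{\lfloor t/\eta^2\rfloor}-w^*\|_1\le e^{-ct}\big)=1 .$$

The data are fixed first, then $\alpha$ is taken small, and then $\eta\to0$. The step count is $O(\eta^{-2}\log(1/\alpha))$.

## 4 Theoretical Analysis of Adam

### 4.1 The Slow Flow from the First Step

For positive $x,P\in\mathbb R^{2d}$, let $F(x,P)=\frac xP\big(A^\top\mu-\frac1P\big)$, where $A^\top\mu$ is determined by $AF=0$. The *slow flow* is
$$\dot x=F(x,\bar x^{\lambda}),\qquad \bar x(t)=\frac1{e^{ct}-1}\int_0^tc\,e^{cu}x(u)\,du .\tag{2}$$

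**Lemma 4.1.**

(a) Let $\lambda\in(0,1)$. For every $x(0)>0$, equation (2) has a unique global positive solution, which depends continuously on $x(0)$. Moreover, there is $C_0$ such that the following holds for all small $\alpha$ and all $t,\delta>0$. With probability tending to one as $\eta\to0$, some solution with $Ax(0)=y$ and $\|x(0)-\mathbf 1\|\le C_0\alpha$ satisfies $\|x_{\lfloor t/\eta^2\rfloor}-x(t)\|\le\delta$.

(b) Let $\lambda=0$. For all $\alpha,t>0$, the estimate $\hat w_{\lfloor t/\eta^2\rfloor}$ converges in probability to a vector of the form
$$\hat w^{\rm SGD}(\alpha,t)=\frac{2e^{-t}}\alpha\sinh(Z^\top\nu),\qquad\nu\in\mathbb R^n .$$

Part (b) restates the known SGD limit (Li et al., 2022). The approximation theorem of Li et al. (2025) cannot be used for part (a), because it assumes a compact manifold and omits the bias correction. Appendix A proves both parts directly.

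### 4.2 Adam Performs Reweighted $\ell_1$ Minimization

Let $\lambda\in(0,1)$ and $\mathcal P=\{x\ge0:Ax=Ax^*\}$.

**Definition 4.1 (Reweighting Path).** For a bounded measurable $X:[0,\tau_1]\to\mathcal P$, define the current and averaged weights
$$\omega(\tau)=\Big(1+\int_0^\tau X\Big)^{-\lambda},\qquad \bar\omega(\tau)=\tau^{-2\lambda}\int_0^\tau\omega(u)\,d(u^{2\lambda}).$$
We call $X$ a *reweighting path* if $X(\tau)$ minimizes $\langle\bar\omega(\tau),\cdot\rangle$ over $\mathcal P$ for almost every $\tau$. The path is *certified* if
$$\sum_{j\in[2d]\setminus S}\omega_j(\tau_1)h_j>\sum_{j\in S}\bar\omega_j(\tau_1)(h_j)_-\tag{3}$$
for every nonzero $h\in\ker A$ that is nonnegative outside $S$.

Both weights are nonincreasing in $\tau$, and $\omega\le\bar\omega\le1$. Condition (3) is a weighted null space property.

**Theorem 4.1.** There is a constant $Q_\infty=Q_\infty(c,\lambda)\in(0,\infty)$ such that the following holds for every $\tau_1>0$ and $s=\log(Q_\infty\tau_1)$.

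(a) Let $\mathcal M$ be the union of the sets $\arg\min_{\mathcal P}\langle\bar\omega(\tau_1),\cdot\rangle$ over all reweighting paths on $[0,\tau_1]$. For every $\delta>0$ and all sufficiently small $\alpha$,
$$\lim_{\eta\to0}\mathbb P\big(\mathrm{dist}(x_{\lfloor t(\alpha,s)/\eta^2\rfloor}/\alpha,\ \mathcal M)\le\delta\big)=1 .$$

(b) If every reweighting path on $[0,\tau_1]$ is certified, then (1) recovers $w^*$ with delay $s$.

The proof is in Appendix B.

### 4.3 Interpretation and Proof Insights

**Memory as a Smoothing Schedule.** Informally, the large initial weights leave a term proportional to $e^{-ct}$ in every coordinate of the second moment. While this common term dominates, Adam behaves like SGD and reaches the $\ell_1$ minimizer. As it fades, the coordinates that have been large are penalized less. The next level of amplitudes then becomes visible, and the process repeats.

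**Technical Difficulties.** The same feedback acts on false coordinates, which is how a concave penalty creates spurious minima. The main task in Appendix D is to show that the false coordinates accumulate too little mass to profit from it.

## 5 Adam's Sample Complexity Advantage

### 5.1 An Almost Quadratic Separation

Define the *effective sparsity*
$$\kappa_{\rm eff}=\sup_{r>0}\ r^{-2}\sum_{j:\,|w_j^*|\le r}(w_j^*)^2\ \in[1,\kappa].$$

**Theorem 5.1.** Let $Z$ have independent uniform $\pm1$ entries, and let $d\ge2\kappa$.

(a) For each $\lambda\in(0,1)$ there is $C_\lambda$ with the following property. If
$$n\ge C_\lambda\Big(\kappa+\kappa_{\rm eff}\log\frac{e\kappa}{\kappa_{\rm eff}}\,\log\frac d\kappa\Big),$$
then, with probability at least $1-2e^{-n/C_\lambda}$ over $Z$, the optimizer (1) recovers $w^*$ with a finite delay.

(b) There is an absolute constant $c_0>0$ with the following property. If $\kappa\to\infty$, $d\le e^\kappa$ and $n\le c_0\kappa\log(d/\kappa)$, then with probability tending to one,
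$$\|\hat w^{\rm SGD}(\alpha,t)-w^*\|_\infty\ge\tfrac12\min_{j\in S}|w_j^*|\qquad\text{for all }\alpha,t>0 .$$

The bound in (a) is always $O(\kappa\log(d/\kappa))$. It can be much smaller.

- For amplitudes $2^{-j}$, $j\le\kappa$, and $d=\lfloor e^{\kappa/\log\kappa}\rfloor$, we have $\kappa_{\rm eff}\le4/3$. Adam needs $O(\kappa)$ samples, and SGD needs $\Omega(\kappa^2/\log\kappa)$.
- For amplitudes $\kappa^{-j/\kappa}$ and $d=\kappa^2$, we have $\kappa_{\rm eff}=O(\kappa/\log\kappa)$. Adam needs $O(\kappa\log\log\kappa)$ samples, and SGD needs $\Omega(\kappa\log\kappa)$.

### 5.2 Sharp Thresholds for Gaussian Data

Now let $Z$ be a standard Gaussian matrix whose columns are rescaled to norm $\sqrt n$. Consider a sequence of problems with
$$\kappa\to\infty,\qquad d/\kappa\to\infty,\qquad \frac n{2\kappa\log(d/\kappa)}\to\rho\in(0,\infty).\tag{4}$$
Suppose that the empirical law of $(|w_j^*|)_{j\in S}$ converges weakly to a probability measure $\pi$ on $(0,\infty)$, and put
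$$\rho_\pi=\sup_{r>0}\ r^{-2}\int_{(0,r]}w^2\,d\pi(w).$$

**Theorem 5.2.** Fix $\lambda\in(0,1)$. The constants $s$ and $b>0$ below do not depend on $\kappa$, and each conclusion holds with probability tending to one over $Z$.

(a) If $\rho>\rho_\pi$, there is $s$ such that (1) recovers $w^*$ with delay $s$.

(b) If $\rho<\rho_\pi$, there is $b$ such that for each fixed $s$ and all sufficiently small $\alpha$,
$$\lim_{\eta\to0}\mathbb P\big(\|\hat w_{\lfloor t(\alpha,s)/\eta^2\rfloor}-w^*\|^2\ge b\kappa\big)=1 .$$

(c) If $\rho<1$, there is $b$ such that $\|\hat w^{\rm SGD}(\alpha,t)-w^*\|^2\ge b\kappa$ for all $\alpha,t>0$.

For $\rho>1$ it is classical that $\ell_1$ minimization succeeds. The thresholds therefore compare as follows.

| Amplitudes | SGD | Adam and AdamE |
|---|---|---|
| All equal | $1$ | $1$ |
| Uniform on $(0,1]$ | $1$ | $1/3$ |
| Gaussian | $1$ | $\approx0.214$ |
| Log-uniform on $[1,R]$ | $1$ | $(1-R^{-2})/(2\log R)$ |

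**Takeaway.** For isotropic test inputs, the test loss is $\frac12\|\hat w-w^*\|^2$. When $\rho_\pi<\rho<1$, Adam drives it to zero, while for SGD it is at least of order $\kappa$ at every initialization scale and every slow time. The threshold does not depend on $\lambda\in(0,1)$, which is consistent with the AdamE experiments of Li et al. (2025).

## 6 Conclusions

We have proved that Adam's motion along the minimizer manifold lowers its sample complexity relative to SGD, and we have computed the gain. The proof traces it to the memory of the second moment, which turns Adam into a continuation method.

The results have three limitations. They are asymptotic in $\eta$ and $\alpha$, and give no polynomial bound on the number of steps. They concern the 2-scheme, so shorter memories remain open. Finally, Theorem 5.2(b) covers every fixed delay, but not delays that grow with the dimension.

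## A Proof of the Slow Flow Approximation

### A.1 The Mirror Map

Let $\Pi$ be the orthogonal projection onto $\ker A$, and let $\varphi(x)=x\log x-x$. For $P>0$, $b\in\ker A$ and $y'\in\operatorname{range}A$, let $\Psi(P,b,y')$ minimize $\langle P,\varphi(x)\rangle-\langle b,x\rangle$ over $\{x\ge0:Ax=y'\}$.

This set contains a positive point because $A\mathbf 1=0$. The objective is strictly convex and coercive, and $\varphi'(0+)=-\infty$. Hence $\Psi(P,b,y')$ is the unique $x>0$ with
$$\Pi(P\log x)=b,\qquad Ax=y'.$$
The linearization of this system is injective, since $Af=0$ and $\Pi(Pf/x)=0$ imply $\langle f,Pf/x\rangle=0$. Thus $\Psi$ is smooth. Differentiating in $b$ gives $F(x,P)=\partial_b\Psi\,[-\Pi(1/P)]$, so $F$ is smooth too.

### A.2 The Flow in Exponential Time

The map $x\mapsto\bar x$ is 1-Lipschitz in the supremum norm. Picard iteration therefore gives existence, uniqueness and continuous dependence for (2), as long as $x$ stays in a compact subset of the open orthant. Put
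$$T=e^{ct}-1,\qquad Q(T)=\int_0^Tx\,dT'=T\bar x,\qquad p=Q^\lambda,\qquad\gamma(T)=\frac{T^{2\lambda}}{c(1+T)} .$$
In this time, (2) reads $x'=\frac xp(A^\top\tilde\mu-\frac\gamma p)$ with $Ax'=0$. Integrating $(p\log x)'$ from $p(0)=0$ gives
$$\Pi(p\log x+\Omega)=0,\qquad \Omega(T)=\int_0^T\frac{\gamma-\lambda Q^{2\lambda-1}x\log x}{p}\,dT' .\tag{5}$$
Consequently,
$$x(T)\ \text{ minimizes }\ \Phi_T(x)=\langle\Omega(T),x\rangle+\langle p(T),\varphi(x)\rangle\ \text{ over }\{x\ge0:Ax=Ax(0)\}.\tag{6}$$

From $Ax'=0$ we get $\gamma\langle x',1/p\rangle=-\langle x',px'/x\rangle\le0$. Since $p$ increases, $U=\langle x,1/p\rangle$ is nonincreasing. Also $(Q_j^{1-\lambda})'\le U$ and $x_j\le p_jU$. So $Q$, $x$ and $\Omega$ are bounded on bounded intervals. Then $x=\Psi(p,-\Pi\Omega,Ax(0))$ stays away from the boundary of the orthant, and the solution is global.

### A.3 Tracking the Iterates

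Fix $t$, let $K=\lfloor t/\eta^2\rfloor$, and fix a box $\mathcal K=[1/R,R]^{2d}$. Put $r_k=Ax_k-y$ and $e_k=r_{k,i_k}-\xi_k$, so that $g_k=2e_k\theta_ka_{i_k}$. Let $\mathbb E_k$ condition on the first $k$ steps.

We stop the process when $x_k\notin\mathcal K$, or when $\lambda>0$ and $\|r_k\|>\sigma/2$, or when (7) below fails. All estimates hold up to this time, and martingale differences are set to zero afterwards. Constants do not depend on $\eta$ or $k$. "W.h.p." means with probability tending to one. Each such claim follows from the Azuma–Hoeffding inequality and a union bound over $k\le K$.

**Step 1: The Preconditioner.** Write (1) as $\theta_{k+1}=\theta_k-\eta S_{k+1}m_{k+1}$. The corrected second moment is $\sum_{l<k}\pi_{kl}g_l^2$, where
$$\pi_{kl}=\frac{(1-\beta_2)\beta_2^{k-1-l}}{1-\beta_2^k}\le\frac Ck .$$
The entries of $g_l^2$ are bounded. For $\lambda>0$ they are also bounded away from zero, because $|e_l|\ge\sigma/2$. Hence $S_k$ is bounded above and away from zero, and $S_{k+1}-S_k=O(1/k)$.

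We have $\mathbb E_lg_l^2=4\sigma^2\Upsilon(x_l)$ for the smooth function
$$\Upsilon_j(x)=x_j\Big(1+\frac1{n\sigma^2}\sum_iA_{ij}^2(Ax-y)_i^2\Big).$$
Put $V_k=\sum_{l<k}\pi_{kl}\Upsilon(x_l)$ and $P_k=V_k^\lambda$, with $P_0=P_1$ and $S_0=1/(2\sigma P_0)$. W.h.p.,
$$\|2\sigma P_kS_k-\mathbf 1\|\le C(k+1)^{-1/2}\log(1/\eta).\tag{7}$$
Each step moves $x$ by $O(\eta)$, so $\Upsilon(x_k)-V_k=O(\min(1,\eta k))$. Since $V_{k+1}-V_k=\pi_{k+1,k}(\Upsilon(x_k)-V_k)$, we obtain
$$\Delta P_k:=P_{k+1}-P_k=O\big(\min(\eta,\tfrac1{k+1})\big).\tag{8}$$

**Step 2: Momentum.** We use the usual extrapolated iterate (Ghadimi et al., 2015),
$$\tilde\theta_k=\theta_k-\eta\tfrac{\beta_1}{1-\beta_1}S_km_k=\theta_k+O(\eta).$$
Substituting the updates gives
$$\tilde\theta_{k+1}=\tilde\theta_k-\eta S_kg_k+O\big(\tfrac\eta{k+1}\big).\tag{9}$$

**Step 3: The Residual.** Let $\tilde r_k=A\tilde\theta_k^2-y=r_k+O(\eta)$. Since $\mathbb E_k[e_ka_{i_k}]=A^\top r_k/n$,
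$$\mathbb E_k[\tilde r_{k+1}-\tilde r_k]=-\tfrac{4\eta}nA\,\mathrm{Diag}(x_kS_k)A^\top\tilde r_k+O\big(\eta^2+\tfrac\eta{k+1}\big).$$
The matrix here is uniformly positive definite on $\operatorname{range}A$, which contains $\tilde r_k$. So for some $a>0$,
$$\|\tilde r_{k+1}\|^2\le(1-2a\eta)\|\tilde r_k\|^2+O\big(\eta^2+\tfrac\eta{k+1}\big)+M_k,$$
where the $M_k=O(\eta)$ are martingale differences. After unrolling, the last two terms contribute $O(\sqrt\eta\log\frac1\eta)$ w.h.p. As $r_0=-y$,
$$\|r_k\|\le e^{-a\eta k}\|y\|+\eta^{1/5}.\tag{10}$$
In particular, the residual rule never stops the process if $\|y\|<\sigma/4$.

**Step 4: An Approximate Conservation Law.** Put $L_k=2\log\tilde\theta_k$ and $1+\delta_k=2\sigma P_kS_k\theta_k/\tilde\theta_k$. The vector $\delta_k$ is known at time $k$ and obeys a bound of the form (7). Expanding the logarithm in (9),
$$P_k(L_{k+1}-L_k)=-\frac{2\eta}\sigma e_ka_{i_k}(1+\delta_k)-\frac{\eta^2e_k^2a_{i_k}^2(1+\delta_k)^2}{\sigma^2P_k}+O\big(\tfrac\eta{k+1}\big).$$
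Apply $\Pi$ and sum over $k$. The leading term disappears because $\Pi a_i=0$. The others are estimated as follows.

- By (7) and (10), the conditional means of $\eta e_ka_{i_k}\delta_k$ sum to $O(\eta^{1/5}\log\frac1\eta)$.
- By Assumption 3.1, $\mathbb E_k[e_k^2a_{i_k}^2]=\sigma^2\mathbf 1+O(\|r_k\|^2)$. Also $\eta^2\sum_k(\|r_k\|^2+\|\delta_k\|+\|\delta_k\|^2)=O(\eta^{2/5})$.
- Both martingale parts are $O(\eta\log^3\frac1\eta)$ w.h.p.

Hence $\Pi\sum_{l<k}P_l(L_{l+1}-L_l)=-\eta^2\Pi\sum_{l<k}1/P_l+O(\eta^{1/6})$. Sum by parts, using $L_0=0$, $L_{l+1}=\log x_l+O(\eta)$ and (8). This gives
$$\Pi(P_k\log x_k)=b_k+O(\eta^{1/6}),\qquad b_k:=\Pi\sum_{l<k}\Big(\Delta P_l\log x_l-\frac{\eta^2}{P_l}\Big).\tag{11}$$

**Step 5: An Euler Scheme.** Let $z_k=\Psi(P_k,b_k,y)$. By (11), $\|x_k-z_k\|\le C(\|r_k\|+\eta^{1/6})$. By construction, $Az_{k+1}=Az_k$ and
$$\Pi\big(P_{k+1}(\log z_{k+1}-\log z_k)\big)=\Pi\Big(\Delta P_k(\log x_k-\log z_k)-\frac{\eta^2}{P_k}\Big).$$
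Expanding $\Psi(P_{k+1},\cdot,y)$ therefore yields
$$z_{k+1}-z_k=\eta^2F(z_k,P_k)+O\big((\|r_k\|+\eta^{1/6})\|\Delta P_k\|+\eta^3\big).\tag{12}$$
By (8) and (10), these errors sum to $O(\|y\|)+o(1)$. Those with $k\ge k_0=\lceil\eta^{-5/4}\rceil$ sum to $o(1)$.

**Step 6: Proof of Lemma 4.1.** For (a), first take $R=2$ and run up to $k_1=\lceil\eta^{-3/2}\rceil$. In this range the constants do not depend on $t$ or on small $\alpha$. By (12), both $z_k$ and $x_k$ stay within $C_0\alpha$ of $\mathbf 1$. So for small $\alpha$ the process does not stop before $k_1$. Also $z_k=z_{k_1}+o(1)$ for $k_0\le k\le k_1$.

Next choose $R$ so that the interior of $\mathcal K$ contains, up to time $t$, every solution of (2) starting within $C_0\alpha$ of $\mathbf 1$. For $k\ge k_1$, the indices $l<k_0$ have total weight $o(1)$ in $V_k$. Hence
$$V_k=\sum_{l<k}\pi_{kl}\,z_{\max(l,k_1)}+o(1).$$
Thus (12) is an Euler scheme for (2) with initial point $z_{k_1}$ and total error $o(1)$. Grönwall's inequality in the supremum norm shows that $z_k$ and $x_k$ stay within $o(1)$ of that solution. In particular, they do not leave $\mathcal K$.

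For (b), we have $P_k=\mathbf 1$ and $b_k=-k\eta^2\mathbf 1$. By (10) and (11), $x_k=\Psi(\mathbf 1,b_k+o(1),y+r_k)$ stays in a compact set that does not depend on $R$. So the process does not stop if $R$ is large, and $x_K\to\Psi(\mathbf 1,-t\mathbf 1,y)$. This point has the form $e^{-t}\exp(A^\top\nu)$. ∎

## B Proof of Theorem 4.1

We work in the time $T$ of Appendix A.2 and put $J(T)=\int_0^T\gamma\sim T^{2\lambda}/(2\lambda c)$.

**The Solution without Signal.** For $x(0)=\mathbf 1$ the solution is $\zeta\mathbf 1$, where $\frac d{dt}\log\zeta=-\bar\zeta^{-2\lambda}$. Thus $\zeta\le e^{-t}$, so $\bar\zeta\to0$, and so $\zeta$ decays faster than every exponential in $t$. Therefore
$$Q_\infty:=\int_0^\infty\zeta\,dT<\infty,$$
and $\Omega_j(T)/J(T)\to Q_\infty^{-\lambda}$ along this solution.

**Reduction to Sequences.** The time $t(\alpha,s)$ corresponds to $T_1=Q_\infty\tau_1/\alpha$. Take any sequence $\alpha\to0$ and solutions of (2) with $Ax(0)=\alpha Ax^*$ and $x(0)\to\mathbf 1$. By Lemma 4.1, it suffices to find a subsequence and a reweighting path with two properties:

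1. The distance from $x(T_1)/\alpha$ to $\arg\min_{\mathcal P}\langle\bar\omega(\tau_1),\cdot\rangle$ tends to zero.
2. If the path is certified, then eventually $\|x(T)/\alpha-x^*\|_1\le\frac1{2(1+T)}$ for all $T\ge T_1$.

Below, $o(1)$ refers to this sequence and is uniform in $T$. By continuous dependence and a diagonal argument, there are times $T_0\to\infty$ with
$$\alpha T_0\to0,\qquad T_0\,x(T_0)\to0,\qquad Q_j(T_0)\to Q_\infty,\qquad\Omega_j(T_0)/J(T_0)\to Q_\infty^{-\lambda}.$$
Put $h=x-\alpha x^*$, $q(T)=Q(\max(T,T_0))/Q_\infty$ and $W=Q_\infty^\lambda\Omega/J$.

**Step 1: The Weights.** Suppose that, on an interval starting at $T_0$,
$$\|h(T)\|_1\le T^{\lambda-1}\qquad\text{and}\qquad\int_{T_0}^T\|h\|_1\le B\tag{13}$$
for a constant $B$. Then $x=o(1)$ and $Q_j\asymp1+\alpha x_j^*T$. We claim that $Q_j^{2\lambda-1}|x_j\log x_j|=o(T^{2\lambda-1})$.

For $\lambda\ge\frac12$ this follows from $Q_j=O(T)$. For $\lambda<\frac12$, the function $u\log(1/u)$ is increasing and subadditive near zero, and $x_j\le\alpha x_j^*+T^{\lambda-1}$. This gives the bound
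$$C\,T^{2\lambda-1}\alpha^{2\lambda}\log\tfrac1\alpha+C\,T^{\lambda-1}\log T,$$
which proves the claim. Since $\gamma\asymp T^{2\lambda-1}$, formula (5) becomes
$$W_j(T)=\frac{1+o(1)}{J(T)}\int_0^Tq_j^{-\lambda}\,dJ .\tag{14}$$
In particular, $(1-o(1))\,q_j^{-\lambda}\le W_j\le1+o(1)$.

**Step 2: Bounds up to $T_1$.** While (13) holds and $T\le T_1$, we have $p_j\le C_B$ and $\Omega_j/p_j\ge T^{2\lambda}/C_B$. We use
$$\varphi(u)\ge-Lu-e^{-L}\qquad(u\ge0,\ L\in\mathbb R)\tag{15}$$
with $L=\iota\Omega_j/p_j$, where $\iota\in(0,1)$ is fixed. For fixed $x^\circ\in\mathcal P$, eventually $\varphi(\alpha x^\circ)\le0$. So (6) gives
$$(1-\iota)\langle W,x\rangle\le\alpha\langle W,x^\circ\rangle+C_B\exp(-\iota T^{2\lambda}/C_B).\tag{16}$$
Taking $\iota=\frac12$ and $x^\circ=x^*$, and enlarging $C_B$, we get
$$\langle q^{-\lambda},x\rangle\le3\alpha\|x^*\|_1+C_B\exp(-T^{2\lambda}/C_B).$$
Since $q'=x/Q_\infty$, integration gives $q_j^{1-\lambda}\le1+3\tau_1\|x^*\|_1+o(1)$. Hence
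$$\|h\|_1\le C\alpha+C_B\exp(-T^{2\lambda}/C_B),\tag{17}$$
with $C$ independent of $B$. Choose $B=CQ_\infty\tau_1+2$. As $\alpha\le Q_\infty\tau_1/T$, the bound (17) strictly improves both inequalities in (13). They hold strictly at $T_0$, so they hold on all of $[T_0,T_1]$.

**Step 3: The Limit Path.** Let $X_\alpha(\tau)=x(Q_\infty\tau/\alpha)/\alpha$ when $Q_\infty\tau/\alpha\ge T_0$, and let $X_\alpha(\tau)=x^*$ otherwise. By (17), $X_\alpha$ is the sum of a uniformly bounded function and a function tending to zero in $L^1[0,\tau_1]$. So a subsequence converges weakly in $L^1$ to a bounded function $X$ with values in $\mathcal P$.

In the variable $\tau$, we then have $q\to1+\int_0^\tau X$ uniformly. By (14), $W\to\bar\omega(\tau)$ for each $\tau\in(0,\tau_1]$. For each such $\tau$, the sequence $X_\alpha(\tau)$ is bounded. Since $\iota$ and $x^\circ$ in (16) are arbitrary,
$$\langle\bar\omega(\tau),X_\alpha(\tau)\rangle\to\min_{\mathcal P}\langle\bar\omega(\tau),\cdot\rangle .$$
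At $\tau=\tau_1$ this is property 1. Integrating over $\tau$ and passing to the weak limit shows that $X(\tau)$ attains the minimum almost everywhere. So $X$ is a reweighting path.

**Step 4: Convergence after $T_1$.** Suppose that the path is certified. By compactness, (3) holds with a margin $a\|h\|_1$ for some $a>0$. Let $\delta=\min(1,aQ_\infty/4)$. Continue beyond $T_1$ for as long as
$$\|h\|_1\le T^{\lambda-1}\qquad\text{and}\qquad\int_{T_1}^T\|h\|_1\le\delta .$$
Then (13) and (14) remain valid. Because $q_j$ is nondecreasing,
$$W_j\le\bar\omega_j(\tau_1)+o(1)\quad(j\in S),\qquad W_j\ge\omega_j(\tau_1)-\tfrac a4-o(1)\quad(j\notin S).$$
Hence $\langle\Omega,h\rangle\ge3a'T^{2\lambda}\|h\|_1$ for a constant $a'>0$. On the other hand, (6) gives
$$\langle\Omega,h\rangle\le\sum_jp_j\big(\varphi(\alpha x_j^*)-\varphi(x_j)\big).$$

For $j\in S$, convexity bounds the summand by $p_j|\log(\alpha x_j^*)|\,|h_j|$. This is $o(T^{2\lambda})|h_j|$, because $p_j\le C(\alpha T)^\lambda$. For $j\notin S$ we have $p_j\le C$, and (15) bounds the summand by $a'T^{2\lambda}h_j+C\exp(-T^{2\lambda}/C)$. Therefore
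$$\|h(T)\|_1\le C\exp(-T^{2\lambda}/C).$$
As $T_1\to\infty$, this strictly improves both continuation conditions, so it holds for all $T\ge T_1$. Since $1/\alpha\le T/(Q_\infty\tau_1)$, property 2 follows. ∎

## C Geometry of the Data

From now on $S^c=[d]\setminus S$, the letter $g$ denotes a vector in $\mathbb R^d$, and $\Lambda=\sqrt{2\log(d/\kappa)}$. The main property we need is
$$\|g_{S^c}\|_1\ge\sqrt N\,\|g\|\qquad\text{for all }g\in\ker Z.\tag{G1}$$

We use three published results. In the first two, $\mathcal T$ is a closed subset of the unit sphere with Gaussian width $\mathrm w(\mathcal T)$.

- **Gordon (1988).** For a standard Gaussian $n\times d$ matrix $G$ and $u>0$, we have $\inf_{g\in\mathcal T}\|Gg\|\ge\sqrt{n-1}-\mathrm w(\mathcal T)-u$ with probability at least $1-e^{-u^2/2}$.
- **Vershynin (2018, Theorem 9.4.7).** If $n\ge C\,\mathrm w(\mathcal T)^2$, the kernel of a uniform $\pm1$ matrix with $n$ rows misses $\mathcal T$ with probability at least $1-2e^{-n/C}$.
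- **Litvak et al. (2005, Theorem 4.2).** Let $B$ be a uniform $\pm1$ matrix of size $n\times d'$, with $C_1n\le d'\le2^n$. With probability tending to one as $n\to\infty$, every $v\in\mathbb R^n$ equals $Bg$ for some $g$ with
$$\|g\|_1\le C_1\max\Big(\|v\|_\infty,\ \frac{\|v\|}{\sqrt{\log(d'/n)}}\Big).$$

Here $C$ and $C_1$ are absolute constants.

Let $\mathcal T_N=\{g:\|g\|=1,\ \|g_{S^c}\|_1\le\sqrt N\}$. Property (G1) holds when $\ker Z$ misses this set. We bound its width in the standard way (Chandrasekaran et al., 2012). For a standard Gaussian vector $Y$ and $g\in\mathcal T_N$,
$$\langle Y,g\rangle\le\|Y_S\|+\Lambda\sqrt N+\|(|Y_{S^c}|-\Lambda)_+\| .$$
Since $\mathbb E(|Y_1|-\Lambda)_+^2\le e^{-\Lambda^2/2}=\kappa/d$,
$$\mathrm w(\mathcal T_N)\le2\sqrt\kappa+\Lambda\sqrt N .\tag{18}$$

**Lemma C.1.** In the setting (4), there are $\iota\to0$ and $N=(\rho+o(1))\kappa$ such that, with probability tending to one, (G1) and the following hold.

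- **(G2)** Every $u\in\mathbb R^S$ equals $g_S$ for some $g\in\ker Z$ with $\|g_{S^c}\|_1\le(1+\iota)\sqrt N\|u\|$.
- **(G3)** We have $\|Z_S\|\le(1+\iota)\sqrt n$. For every unit vector $\nu$, more than $\kappa$ indices $j\in S^c$ satisfy $|(Z^\top\nu)_j|\ge(1-\iota)\Lambda$.

*Proof.* Let $G$ be the Gaussian matrix before rescaling. Since $\log d=o(n)$, all its column norms are $(1+o(1))\sqrt n$. So it suffices to treat $G$.

Note that $\kappa=o(n)$ and $n=(\rho+o(1))\kappa\Lambda^2$. Gordon's inequality with $u=\sqrt\kappa$ and (18) give (G1). The standard norm bounds give $\|G_S\|\le(1+o(1))\sqrt n$ and $\|G\|\le3\sqrt d$.

Fix $\beta\in(0,1)$. For a fixed unit vector $\nu$, the number of $j\in S^c$ with $|(G^\top\nu)_j|\ge\beta\Lambda$ is binomial. Its mean $M$ is eventually at least $\kappa(d/\kappa)^{(1-\beta^2)/2}$, and the number is below $M/2$ with probability at most $e^{-M/8}$. The sphere has a $\sqrt{\kappa/d}$-net of size $\exp(O(\kappa\Lambda^4))=e^{o(M)}$, so the bound $M/2$ holds on the whole net.

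Passing from any unit vector to its nearest net point changes at most $9\kappa$ coordinates of $G^\top\nu$ by more than $1$. As $M/\kappa\to\infty$ and $\beta$ is arbitrary, (G3) follows.

In particular, $\|G_{S^c}^\top\nu\|_\infty\ge(1-o(1))\Lambda\|\nu\|$ for all $\nu$. By duality, every $v\in\mathbb R^n$ equals $G_{S^c}g$ for some $g$ with $\|g\|_1\le(1+o(1))\|v\|/\Lambda$. Taking $v=-G_Su$ gives (G2). ∎

## D Proofs of the Theorems in Section 5

### D.1 Basic Inequalities for Reweighting Paths

Assume (G1) and fix a reweighting path. The weights are positive, so each minimizer of $\langle\bar\omega(\tau),\cdot\rangle$ over $\mathcal P$ has the form $(w_+,w_-)$. Here $w$ minimizes
$$\mathrm{cost}(w)=\sum_{j\le d}\big(\bar\omega_j(w_j)_++\bar\omega_{d+j}(w_j)_-\big)\qquad\text{subject to }g:=w-w^*\in\ker Z .$$
We call such a $w$ a *minimizer at time $\tau$*. Let $w(\tau)$ and $g(\tau)$ belong to the path itself, and put
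$$\chi_j(\tau)=\int_0^\tau|g_j|,\qquad D(\tau)=\|\chi_{S^c}(\tau)\|\le\int_0^\tau\|g_{S^c}\| .$$

The function $q\mapsto q^{-\lambda}$ is 1-Lipschitz on $[1,\infty)$. So for $j\in S^c$, both $\omega_j$ and $\omega_{d+j}$ are at least $1-\chi_j$. By (G1), the part of the cost outside $S$ is at least
$$\sum_{j\in S^c}(1-\chi_j)|g_j|\ \ge\ \sqrt N\|g\|-D\|g_{S^c}\| .\tag{19}$$
Comparing with $w^*$, every minimizer at time $\tau$ satisfies
$$(\sqrt N-D)\|g\|\le\sum_{j\in S}\bar\omega_j\min(|g_j|,w_j^*).\tag{20}$$

**Lemma D.1.** If $D(\tau_1)+\|\bar\omega_S(\tau_1)\|<\sqrt N$, the path is certified.

*Proof.* Take $h$ as in (3), and put $g_j=h_j-h_{d+j}$, so that $g\in\ker Z$. By (19), the left side of (3) is at least $(\sqrt N-D)\|g\|$. For $j\in S$ we have $h_j\ge g_j$, so the right side is at most $\|\bar\omega_S\|\|g\|$. This settles the case $g\ne0$. If $g=0$, then $h\ge0$, the right side vanishes, and the left side is positive. ∎

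### D.2 Proof of Theorem 5.1

**Part (a).** For $j\in S$ we have $\int_0^\tau X_j\ge(\tau w_j^*-\chi_j)_+$. Hence $\omega_j\le(1+\tau w_j^*)^{-\lambda}+\chi_j$, and averaging gives
$$\bar\omega_j\le\min\big(1,\,2(\tau w_j^*)^{-\lambda}\big)+\chi_j .\tag{21}$$
By the definition of $\kappa_{\rm eff}$, each interval $[r,2r)$ contains at most $4\kappa_{\rm eff}$ amplitudes. Let $\vartheta=\kappa_{\rm eff}/\kappa$. For every $\tau$,
$$\sum_{j:\,\tau w_j^*\ge\vartheta}\min\big(1,4(\tau w_j^*)^{-2\lambda}\big)\le4\kappa_{\rm eff}\sum_{l\ge0}\min\big(1,4(2^l\vartheta)^{-2\lambda}\big)=:\frac N{16}.$$
This $N$ satisfies $64\kappa_{\rm eff}\le N\le C_\lambda\kappa_{\rm eff}\log(e/\vartheta)$. By (18) and the theorem quoted from Vershynin (2018), the hypothesis on $n$ gives (G1) with the stated probability.

Let $I(\tau)=\int_0^\tau\|g\|$, so that $\|\chi\|\le I$. Split the sum in (20) according to whether $\tau w_j^*\ge\vartheta$, and apply (21) and Cauchy–Schwarz to the first part. This gives
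$$\Big(\tfrac34\sqrt N-2I(\tau)\Big)\|g(\tau)\|\le\sum_{j\in S:\,\tau w_j^*<\vartheta}w_j^* .$$
The right side has integral $\vartheta\kappa=\kappa_{\rm eff}$ over $\tau\in(0,\infty)$. So as long as $I\le\sqrt N/8$, we have
$$I\le2\kappa_{\rm eff}/\sqrt N\le\sqrt N/32 .$$
By continuity this bound holds at all times.

Thus $D\le\sqrt N/32$, and $\int_0^\tau X_j\ge\tau w_j^*-\sqrt N$ for $j\in S$. The second bound makes $\bar\omega_S(\tau)$ tend to zero uniformly over paths. By Lemma D.1, all paths are certified if $\tau_1$ is large, and Theorem 4.1(b) applies.

**Part (b).** We first find $g\in\mathbb R^{S^c}$ with $Z_{S^c}g=Z_S\mathbf 1$ and $\|g\|_1<\kappa$. Deleting rows preserves this property, so we may take $n=\lfloor c_0\kappa\log(d/\kappa)\rfloor$.

For small $c_0$ and large $\kappa$, the number $d'=d-\kappa$ satisfies $d'/n\ge\max(C_1,\sqrt{d/\kappa})$ and $d'\le2^n$. Let $v=Z_S\mathbf 1$. Since $n\le\kappa^2$, the inequalities of Hoeffding and Chebyshev give $\|v\|_\infty\le\kappa/(2C_1)$ and $\|v\|^2\le2n\kappa$ with probability tending to one. The theorem of Litvak et al. then provides $g$ with
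$$\|g\|_1\le\max\big(\tfrac12,\,2C_1\sqrt{c_0}\big)\,\kappa<\kappa .$$

It follows that for every $\nu$,
$$\sum_{j\in S}(Z^\top\nu)_j=\langle g,Z_{S^c}^\top\nu\rangle\le\kappa\max_{j\in S^c}|(Z^\top\nu)_j| .$$
The function $\sinh$ is odd and increasing, so Lemma 4.1(b) gives $\min_{j\in S}\hat w_j^{\rm SGD}\le\max_{j\in S^c}|\hat w_j^{\rm SGD}|$. This is impossible if $\|\hat w^{\rm SGD}-w^*\|_\infty<\frac12\min_{j\in S}w_j^*$. ∎

### D.3 Reweighting Paths for Gaussian Data

Assume (G1)–(G3), and fix $\tau_1$ independently of $\kappa$. All estimates below are uniform over paths, times $\tau\in(0,\tau_1]$ and minimizers at time $\tau$. The first lemma says that the false coordinates barely change their weights.

**Lemma D.2.** We have $\|g\|=O(\sqrt\kappa)$, $\|g_{S^c}\|=o(\sqrt\kappa)$ and $D=o(\sqrt\kappa)$.

*Proof.* We work up to the first time at which $D=\sqrt N/2$. By tightness of the amplitudes, there is a constant $M$ such that at most $N/16$ of them exceed $M$. Then (20) gives $\frac12\sqrt N\|g\|\le\frac14\sqrt N\|g\|+M\kappa$. So $\|g\|=O(\sqrt\kappa)$.

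Put $a=\|g_S\|$, $b=\|g_{S^c}\|$ and $\Delta=D/\sqrt N\le\frac12$. Compare $g$ with the extension of $g_S$ supplied by (G2). All weights are at most one, so (19) gives
$$\sqrt{a^2+b^2}\le(1+\iota)a+\Delta b .$$
Squaring yields $\frac34b^2\le3\iota a^2+4\Delta ab$. Hence
$$b\le(2\sqrt\iota+6\Delta)\,a\le C(\sqrt{\iota\kappa}+D).$$
Since $D\le\int_0^\tau\|g_{S^c}\|$, Grönwall's inequality gives $D=O(\sqrt{\iota\kappa})$. Thus $D$ never reaches $\sqrt N/2$, and $b=O(\sqrt{\iota\kappa})$. ∎

The second lemma says that the true coordinates are soft-thresholded. For $\ell>0$ define the nonincreasing function
$$\Xi(\ell)=\sum_{j\in S}\min(w_j^*/\ell,\ \bar\omega_j)^2 .$$

**Lemma D.3.** Let $w$ be a minimizer at time $\tau$, and let $\ell=\|g_S\|/\sqrt N$. Then
$$\big\|w_S-(w_S^*-\ell\,\bar\omega_S)_+\big\|=o(\sqrt\kappa).$$
Moreover, for fixed $\ell_0,\delta>0$:

1. If $\Xi(\ell_0)\le N-\delta\kappa$, then $\ell\le\ell_0+o(1)$.
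2. If $\Xi(\ell_0)\ge N+\delta\kappa$, then $\ell\ge\ell_0-o(1)$.

*Proof.* For $u\in\mathbb R^S$, let $\psi(u)$ be the part of the cost on $S$ of the vector $w_S^*-u$. This is a convex function. For $l>0$ put
$$\mathcal V(l)=\frac{Nl}2+\min_u\Big(\frac{\|u\|^2}{2l}+\psi(u)\Big),$$
and extend continuously by $\mathcal V(0)=\psi(0)$. The minimum is attained at $u^l=\min(w_S^*,\,l\bar\omega_S)$, and $\mathcal V'(l)=\frac12(N-\Xi(l))$.

Extend $-u^l$ by (G2), and use $\sqrt N\|u^l\|\le\frac{Nl}2+\frac{\|u^l\|^2}{2l}$ and $\|u^l\|\le l\sqrt\kappa$. Uniformly over bounded $l$, this gives
$$\mathrm{cost}(w)\le\mathcal V(l)+o(\kappa).$$

Now let $u=-g_S$. By Lemma D.2, $\ell$ is bounded. If $\ell>0$, then $\sqrt N\|u\|=\frac{N\ell}2+\frac{\|u\|^2}{2\ell}$. By (19), Lemma D.2 and strong convexity,
$$\mathrm{cost}(w)\ge\psi(u)+\sqrt N\|u\|-o(\kappa)\ge\mathcal V(\ell)+\frac{\|u-u^\ell\|^2}{2\ell}-o(\kappa).$$
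If $\ell=0$, then $u=u^0=0$, and the same bound holds without the quadratic term.

Taking $l=\ell$ proves the first claim. Taking $l=\ell_0$ gives $\mathcal V(\ell)\le\mathcal V(\ell_0)+o(\kappa)$. In case 1 we have $\mathcal V'\ge\delta\kappa/2$ on $[\ell_0,\infty)$, and in case 2 we have $\mathcal V'\le-\delta\kappa/2$ on $(0,\ell_0]$. Both conclusions follow. ∎

### D.4 Proof of Theorem 5.2

**Part (a).** Let $\delta=(\rho-\rho_\pi)/5$ and $\beta=(1+\delta)^{-1/2}$. Call a level $r>0$ *released* if there is a time $\tau(r)$, independent of $\kappa$, such that for all large $\kappa$ and all paths,
$$\sum_{j:\,w_j^*>r}\bar\omega_j(\tau)^2\le\delta\kappa\qquad\text{for }\tau\ge\tau(r).$$
By tightness, every sufficiently large level is released. We show that if $r$ is released, then so is $r'=\frac{1+\beta}2r$.

The function $w^2\mathbb 1\{w\le r\}$ is bounded and upper semicontinuous. Hence $\sum_{w_j^*\le r}(w_j^*)^2\le(\rho_\pi+o(1))\kappa r^2$. For $\tau\ge\tau(r)$ it follows that
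$$\Xi(\beta r)\le\delta\kappa+(1+\delta)(\rho_\pi+o(1))\kappa\le N-\delta\kappa .$$
By Lemma D.3, $\ell\le\beta r+o(1)$. The same lemma then shows that, at almost every such time, all but $o(\kappa)$ of the indices with $w_j^*>r'$ satisfy
$$w_j(\tau)\ge\varsigma:=(1-\beta)r/4 .$$

Fix $L>0$. By Markov's inequality, all but $o(\kappa)$ of these indices satisfy this bound on at least half of $[\tau(r),\tau(r)+L]$. For those indices, and for $\tau\ge\tau(r)+L$,
$$\bar\omega_j(\tau)\le\Big(\frac{\tau(r)+L}\tau\Big)^{2\lambda}+\Big(\frac2{\varsigma L}\Big)^\lambda .$$
Choose $L$ and then $\tau(r')$ so that this is at most $\sqrt{\delta/2}$ for $\tau\ge\tau(r')$. Then $r'$ is released.

Since $\pi$ is a probability measure on $(0,\infty)$, a fixed number of such steps reaches a level $r$ for which at most $\delta\kappa$ amplitudes lie in $(0,r]$. At $\tau_1=\tau(r)$ we have $\|\bar\omega_S\|^2\le2\delta\kappa\le N/2$, and $D=o(\sqrt N)$ by Lemma D.2. Lemma D.1 and Theorem 4.1(b) finish the proof.

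**Part (b).** The function whose supremum defines $\rho_\pi$ is right-continuous. So it exceeds $\rho$ at some $r$ that is not an atom of $\pi$. Let $S_0=\{j\in S:w_j^*\le r\}$. There are constants $\ell_0>r$ and $\delta>0$ such that, for large $\kappa$,
$$\|w^*_{S_0}\|/\ell_0\ge\sqrt N+2\delta\sqrt\kappa .$$

Put $E(\tau)=\|\mathbf 1-\omega_{S_0}(\tau)\|$, so that $E(\tau)\le\int_0^\tau\|w_{S_0}\|$. For $j\in S_0$,
$$\min(w_j^*/\ell_0,\ \bar\omega_j)\ge w_j^*/\ell_0-(1-\omega_j).$$
As long as $E\le\delta\sqrt\kappa$, we therefore have $\Xi(\ell_0)\ge N+\delta^2\kappa$. Lemma D.3 then gives $\ell\ge r$.

On $S_0$ this implies $(w_j^*-\ell\bar\omega_j)_+\le r(1-\omega_j)$. By Lemma D.3 again, every minimizer satisfies
$$\|w_{S_0}\|\le rE+o(\sqrt\kappa).$$
Grönwall's inequality gives $E=o(\sqrt\kappa)$ on any fixed interval $[0,\tau_1]$. Thus every minimizer at time $\tau_1$ has
$$\|w-w^*\|\ge\|w_{S_0}^*\|-o(\sqrt\kappa)\ge r\sqrt N .$$
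Theorem 4.1(a) gives the claim with $b=r^2\rho/2$.

**Part (c).** Choose $\delta>0$ with $\rho<1-2\delta$. Choose $r>0$ such that, for large $\kappa$, at most $\delta\kappa$ amplitudes are below $2r$. Suppose that $\hat w=\hat w^{\rm SGD}(\alpha,t)$ satisfies $\|\hat w-w^*\|^2<\delta r^2\kappa$. Then $|\hat w_j|\ge r$ for at least $(1-2\delta)\kappa$ indices in $S$, and for fewer than $\delta\kappa$ indices in $S^c$.

By Lemma 4.1(b), there are a unit vector $\nu$ and a number $L>0$ such that $|\hat w_j|\ge r$ exactly when $|(Z^\top\nu)_j|\ge L$. The count on $S^c$ and (G3) force $L>(1-\iota)\Lambda$. The count on $S$ then gives
$$(1-2\delta)(1-\iota)^2\kappa\Lambda^2\le\|Z_S^\top\nu\|^2\le(1+\iota)^2n=(\rho+o(1))\,\kappa\Lambda^2 .$$
For large $\kappa$ this contradicts $\rho<1-2\delta$. So the claim holds with $b=\delta r^2$. ∎
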